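# The Computational Complexity of Approximate Ranking in Cyclic CP-Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complexity of ranking the outcomes of a CP-net with cyclic dependencies by a utility function. Dominance and consistency are PSPACE-complete for such nets, and exact ranking is PSPACE-hard. Our main result is that an approximate form of ranking lies in the polynomial hierarchy. For every consistent CP-net, integer $k\ge1$ and error bound $\varepsilon>0$, we construct a utility function that depends on a short random seed. It can be evaluated with an NP oracle in time polynomial in the size of the net, $k$ and $1/\varepsilon$. Each outcome, with probability at least $1-\varepsilon$, is ranked below all outcomes that dominate it by at most $k$ flips. For inconsistent nets, a $\Sigma_2^p$ oracle gives the same guarantee, except for ties along short dominance cycles.

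For consistent nets, the oracle can be removed if and only if NP = RP. The dependence on $k$ or on $1/\varepsilon$ cannot be made polylogarithmic unless PSPACE equals the polynomial hierarchy. We also show that a gap version of consistency testing, with $1/\varepsilon$ written in unary, is coNP-complete.

## 1. Introduction

A system that holds a user's preferences is often asked to sort alternatives. The most convenient tool for this is a *utility function*, which scores each alternative separately. Comparisons made with it are transitive, and they need no revision when further alternatives arrive. We ask whether such a function can be obtained from a CP-net, which describes preferences through statements about changes to one variable at a time.

When the dependencies between variables are acyclic, the answer is well known. Outcomes can be ordered in polynomial time in a way that agrees with the net (Boutilier, Brafman, Domshlak, Hoos, & Poole, 2004), and compact value functions are available (Brafman, Domshlak, & Kogan, 2004). However, acyclic nets cannot express mutual dependence between attributes (Domshlak & Brafman, 2002). For nets with cycles, Goldsmith, Lang, Truszczyński, and Wilson (2008) proved that dominance and consistency are PSPACE-complete, and they called for tractable special cases and incomplete methods. Fargier, Mengel, and Mengin (2021) give a more recent account of the complexity of exact queries.

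We place no restriction on the dependency graph or on the tables. Instead, we allow each comparison stated by the net to be violated with a small probability. We show that this lowers the cost of ranking from polynomial space to polynomially many calls to a satisfiability solver. The result is a single utility function on all outcomes, so its comparisons are transitive even when some of them are wrong.

In Section 3 we construct the utility function, and in Section 4 we prove the main theorem. For a consistent net, each outcome is, with probability at least $1-\varepsilon$, ranked below everything that dominates it by at most $k$ flips. The evaluation uses an NP oracle and takes time polynomial in the size of the net, $k$ and $1/\varepsilon$. It is enough that the net has no *short* dominance cycles, a condition in coNP. With a $\Sigma_2^p$ oracle no assumption is needed, but outcomes on a common short cycle may be tied.

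In Section 5 we show that, under standard complexity assumptions, the oracle, the error and the bound $k$ are all necessary. In Section 6 we consider the corresponding relaxation of consistency testing.

The closest earlier work concerns explicitly given directed graphs. Seymour (1995) and Even, Naor, Schieber, and Sudan (1998) showed that a graph without short cycles can be made acyclic by deleting few arcs. Directed low-diameter decompositions are a randomized form of this fact (Bernstein, Nanongkai, & Wulff-Nilsen, 2022; Bringmann, Fischer, Haeupler, & Latypov, 2025; Li, 2025). These results already imply that random orders respecting each flip with high probability *exist*, with better parameters than ours. Their algorithms process the whole graph, which has $2^n$ vertices for a net on $n$ variables. Our contribution is to compute the utility of one outcome within the polynomial hierarchy, in agreement with the computations for all other outcomes.

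The construction borrows three ideas:

- combining a random radius with random priorities (Călinescu, Karloff, & Rabani, 2005);
- labeling a vertex by the extreme priority in its reachability set (Cohen, 1997);
- using a random pivot to discard a constant fraction of the ancestors of a vertex (as in Fineman, 2018).

We write PH for the polynomial hierarchy and $\Sigma_2^p$ for $\mathrm{NP}^{\mathrm{NP}}$.

## 2. CP-Nets and Utility Functions

We use the terminology of Goldsmith et al. (2008). Let $V$ be a set of $n\ge1$ propositional variables. An *outcome* is a truth assignment to $V$, which we also treat as a conjunction of literals.

A *rule* has the form $\psi:l>\neg l$, where $l$ is a literal and $\psi$ is a formula that does not mention the variable of $l$. If an outcome satisfies $\psi\wedge\neg l$, the rule permits an *improving flip* to the outcome obtained by making $l$ true. A *generalized CP-net*, or *GCP-net*, is a set of rules. Its size is $n$ plus the total length of its rules.

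A GCP-net is *locally consistent* if it never permits a flip together with its reverse. It is a *CP-net* if, for any two outcomes that differ in one variable, it permits exactly one of the two flips between them.

An *improving sequence* is a succession of one or more improving flips, and its *length* is the number of flips. If one leads from $\alpha$ to $\beta$, then $\beta$ *dominates* $\alpha$, written $\alpha\prec\beta$. A *dominance cycle* is an improving sequence from an outcome to itself. A net with no dominance cycle is *consistent*.

The following facts are Proposition 2, Theorem 1 and Lemma 3 of Goldsmith et al.

**Proposition 1 (Goldsmith et al., 2008)**

*(i) Every consistent GCP-net is locally consistent.*

*(ii) Deciding $\alpha\prec\beta$ is* PSPACE-*hard for consistent GCP-nets and distinct outcomes $\alpha,\beta$.*

*(iii) From a locally consistent GCP-net $G$ one can compute in polynomial time a CP-net $G'$ that is consistent if and only if $G$ is. There is a polynomial-time mapping $\alpha\mapsto\alpha'$ of outcomes such that an improving sequence of length $\ell$ from $\alpha$ to $\beta$ in $G$ yields one of length $2\ell$ from $\alpha'$ to $\beta'$ in $G'$.*

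We need bounded versions of dominance and consistency.

**Definition 1** *The* distance *$d(\alpha,\beta)$ is $0$ if $\alpha=\beta$. Otherwise it is the least length of an improving sequence from $\alpha$ to $\beta$, or $\infty$ if there is none. A GCP-net is* $L$-consistent *if it has no dominance cycle of length at most $L$.*

The distance satisfies the triangle inequality. When $r$ is written in unary, deciding $d(\alpha,\beta)\le r$ is in NP, since the sequence can be guessed. Likewise, $L$-consistency is in coNP when $L$ is written in unary.

**Definition 2** *A* utility function *maps outcomes to integers. A utility function $u$* respects *an improving flip from $\alpha$ to $\beta$ if $u(\alpha)<u(\beta)$, and* violates *it otherwise. The* violation rate *$\nu(C)$ of a GCP-net $C$ is the least $\varepsilon\ge0$ for which some probability distribution on utility functions violates each improving flip with probability at most $\varepsilon$.*

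The minimum exists because there are finitely many orderings of the outcomes. A consistent net has violation rate $0$. Every utility function violates some flip of any given dominance cycle, so a cycle of length $\ell$ forces $\nu(C)\ge1/\ell$.

**Example 1** *Let $n\ge2$, and suppose that the improving flips of a GCP-net form a single cycle through all $2^n$ outcomes. The net is inconsistent. If we cut the cycle at a random flip and number the outcomes along the remaining path, each flip is violated with probability $2^{-n}$. Thus the violation rate is $2^{-n}$.*

## 3. Random Pivots

In this section we fix a GCP-net, not necessarily consistent, and an integer $k\ge1$.

To score an outcome $\alpha$, we select a *pivot* among the outcomes that lie a short distance below it. We then restrict attention to outcomes that lie above the pivot, and repeat. The priorities of the successive pivots form the digits of the utility. The set of outcomes still under consideration is described by the list of earlier pivots, and all distances refer to the original net. This keeps the number of quantifier alternations independent of the number of rounds.

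### 3.1 Priorities

Independent priorities for all outcomes would need an exponentially long seed. We use approximately min-wise independent hashing instead.

**Lemma 1** *From $O(n)$ random bits one can select a polynomial-time computable, injective function $h$ from outcomes to positive $O(n)$-bit integers with the following property. For every set $A$ of outcomes and every $\gamma\in A$, the probability that $\gamma$ maximizes $h$ on $A$ is at most $3/(2|A|)$. Moreover, $\gamma$ can be read off from $h(\gamma)$.*

*Proof:* Indyk (2001) proved that there are constants $a$ and $b\ge2$ for which the following holds. Let $g$ be drawn from a $b$-wise independent family of functions on $\{0,\ldots,M-1\}$, let $A$ be a subset of size at most $M/a$, and let $\gamma\in A$. Then $\gamma$ is the unique minimizer of $g$ on $A$ with probability at most $5/(4|A|)$.

Let $M$ be the least power of two that is at least $\max(a,4)\cdot4^n$. Let $g$ be a random polynomial of degree less than $b$ over the field with $M$ elements. Identify field elements with $0,\ldots,M-1$ and outcomes with $0,\ldots,2^n-1$, and set
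$$h(\gamma)=2^n\bigl(M-g(\gamma)\bigr)+\gamma .$$

If $\gamma$ maximizes $h$ on $A$, then either it is the unique minimizer of $g$, or $g(\gamma)=g(\delta)$ for another $\delta\in A$. The second event has probability at most $|A|/M\le1/(4|A|)$. Adding the two bounds proves the claim. □

### 3.2 Mapping Outcomes to Utilities

Let $T\ge2$ and $\Delta\ge1$ be powers of two, to be chosen later. Define
$$R_i=k\Delta(T-i)\quad(0\le i\le T),\qquad L=3R_0 .$$

The *seed* $s$ consists of the following independent choices, for $i=1,\ldots,T$:

- a priority function $h_i$, as in Lemma 1;
- a radius $r_i$, uniform in $\{R_i+kj:1\le j\le\Delta\}$;
- a return radius $\rho_i$, uniform in $\{R_0+kj:1\le j\le T\Delta\}$.

These choices satisfy
$$R_i\le r_i-k,\qquad r_i\le R_{i-1},\qquad r_i<\rho_i,\qquad r_i+\rho_i\le L. \tag{1}$$

The *run* of an outcome $\alpha$ has at most $T$ rounds. It starts with the *pool* $K_1$ of all outcomes, and it performs round $i$ only if $\alpha\in K_i$. For such a round, let
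$$B_i(r)=\{\gamma\in K_i:d(\gamma,\alpha)\le r\}.$$
This set contains $\alpha$ for every $r\ge0$. The *pivot* $\pi_i$ is the element of $B_i(r_i)$ that maximizes $h_i$, and the next pool is
$$K_{i+1}=\{\gamma\in K_i:\ d(\pi_i,\gamma)\le r_i\ \text{ and }\ d(\gamma,\pi_i)>\rho_i\}. \tag{2}$$

If the run performs $t$ rounds, its *signature* is the $T$-tuple
$$\bigl(h_1(\pi_1),\ldots,h_t(\pi_t),0,\ldots,0\bigr).$$
We obtain $u_s(\alpha)$ by concatenating these entries, written in binary with a fixed width. Comparing utilities therefore amounts to comparing signatures lexicographically.

For a fixed seed, $K_i$ depends on $\alpha$ only through $\pi_1,\ldots,\pi_{i-1}$. So two runs that have chosen the same pivots have the same pool.

### 3.3 Settled Outcomes

The next definition gives a condition on the run of $\alpha$ alone that controls its comparison with every nearby outcome above it.

**Definition 3** *Suppose that the run of $\alpha$ performs $t$ rounds. Then $\alpha$ is* settled *by the seed if*

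*(a) $t<T$;*

*(b) $d(\pi_i,\alpha)\le r_i-k$ for every $i\le t$;*

*(c) $d(\alpha,\pi_i)>\rho_i+k$ for every $i<t$.*

**Lemma 2** *Let $\alpha$ be settled, and let $d(\alpha,\beta)\le k$. Then $u_s(\alpha)\le u_s(\beta)$. If equality holds, then $d(\alpha,\beta)+d(\beta,\alpha)\le L$.*

*Proof:* Let $\pi_1,\ldots,\pi_t$ be the pivots of $\alpha$. Suppose that $i\le t$, that the run of $\beta$ has chosen $\pi_1,\ldots,\pi_{i-1}$, and that it performs round $i$. This holds for $i=1$.

By (b), $d(\pi_i,\beta)\le r_i$. Hence $\pi_i$ is a candidate in the run of $\beta$, and the pivot of $\beta$ has priority at least $h_i(\pi_i)$. If its priority is larger, then $u_s(\alpha)<u_s(\beta)$ and we are done. Otherwise its pivot is $\pi_i$, because $h_i$ is injective.

If $i<t$, then (c) gives $d(\beta,\pi_i)\ge d(\alpha,\pi_i)-k>\rho_i$. Thus $\beta\in K_{i+1}$, and we can repeat the argument with $i+1$.

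It remains to consider the case in which both runs choose all of $\pi_1,\ldots,\pi_t$. The remaining entries of the signature of $\alpha$ are zero, so $u_s(\alpha)\le u_s(\beta)$.

By (a), there is at least one remaining entry. Priorities are positive, so equality requires $\beta\notin K_{t+1}$. Since $\beta\in K_t$ and $d(\pi_t,\beta)\le r_t$, this means that $d(\beta,\pi_t)\le\rho_t$. By (b) and (1),
$$d(\alpha,\beta)+d(\beta,\alpha)\le k+\rho_t+(r_t-k)\le L.\qquad\square$$

**Lemma 3** *For every outcome $\alpha$, over the choice of the seed,*

*(i) condition (a) fails with probability at most $2^n(3/4)^{T-1}$;*

*(ii) condition (b) fails with probability at most $3n\ln2/(2\Delta)$;*

*(iii) condition (c) fails with probability at most $1/\Delta$.*

*Proof:* If the run of $\alpha$ performs round $i$, put $a_i=|B_i(R_{i-1})|$ and $c_i=|B_i(R_i)|$. Otherwise put $a_i=0$. These numbers, and whether round $i$ is performed, are determined by the random choices for the earlier rounds. For a round that is performed we have $1\le c_i\le a_i$. Also $a_{i+1}\le c_i$ when $i<T$, since $K_{i+1}\subseteq K_i$.

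Proof of (i): Let $i<T$. Fix earlier choices under which round $i$ is performed, and fix $r_i$ and $\rho_i$. Let $B=B_i(r_i)$, and for $\pi\in B$ let
$$N(\pi)=\{\gamma\in B:d(\pi,\gamma)\le r_i\text{ and }d(\gamma,\pi)>\rho_i\}.$$
Since $r_i<\rho_i$, we cannot have both $\gamma\in N(\pi)$ and $\pi\in N(\gamma)$. Hence $\sum_{\pi\in B}|N(\pi)|\le|B|^2/2$.

Since $R_i\le r_i$, we have $a_{i+1}\le|N(\pi_i)|$. By Lemma 1, the expectation of $a_{i+1}$ over $h_i$ is at most
$$\frac{3}{2|B|}\cdot\frac{|B|^2}{2}=\frac34|B|\le\frac34a_i .$$
It follows that $\mathbb E[a_T]\le2^n(3/4)^{T-1}$. Condition (a) fails only if $a_T\ge1$, so Markov's inequality gives the bound.

Proof of (ii): Again fix earlier choices under which round $i$ is performed. Put $b_j=|B_i(R_i+kj)|$ for $0\le j\le\Delta$, so that $b_0=c_i$ and $b_\Delta=a_i$.

Suppose that $r_i=R_i+kj$. Then (b) fails in round $i$ exactly when the pivot belongs to $B_i(r_i)\setminus B_i(r_i-k)$. By Lemma 1, this has probability at most
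$$\frac32\cdot\frac{b_j-b_{j-1}}{b_j}\le\frac32\ln\frac{b_j}{b_{j-1}} .$$
Averaging over $j$ gives the bound $\frac{3}{2\Delta}\ln(a_i/c_i)$.

Let $X_i=\ln(a_i/c_i)$ if round $i$ is performed, and let $X_i=0$ otherwise. The probability that (b) fails is at most $\frac{3}{2\Delta}\mathbb E[\sum_iX_i]$. For every seed, the inequalities $a_{i+1}\le c_i$ and $c_t\ge1$ give
$$\sum_iX_i\le\ln a_1\le n\ln2 ,$$
which proves the bound.

Proof of (iii): If $i<t$, then $\alpha\in K_{i+1}$, and so $d(\alpha,\pi_i)>\rho_i$. Thus a failure of (c) in round $i$ implies
$$\rho_i<d(\alpha,\pi_i)\le\rho_i+k .$$
The pivot $\pi_i$ is determined by choices independent of $\rho_i$. Once it is fixed, these inequalities hold for at most one of the $T\Delta$ values of $\rho_i$. Summing over at most $T$ rounds gives $1/\Delta$. □

## 4. Ranking in the Polynomial Hierarchy

We now choose the parameters and determine the cost of a run. We assume throughout that $1/\varepsilon$ is an integer greater than $1$.

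**Theorem 1** *For a GCP-net $C$ on $n$ variables, an integer $k\ge1$ and an error bound $\varepsilon$, there are a number*
$$L=O\!\left(\frac{k\,n\,(n+\log(1/\varepsilon))}{\varepsilon}\right)$$
*and utility functions $u_s$, indexed by seeds of $O((n+\log(1/\varepsilon))^2)$ bits, with the following properties.*

*(i) For every outcome $\alpha$, with probability at least $1-\varepsilon$ over $s$, all outcomes $\beta$ with $d(\alpha,\beta)\le k$ satisfy $u_s(\alpha)\le u_s(\beta)$, with equality only if $d(\alpha,\beta)+d(\beta,\alpha)\le L$.*

*(ii) Given $C$, $k$, $\varepsilon$, $s$ and $\alpha$, the value $u_s(\alpha)$ can be computed with a $\Sigma_2^p$ oracle in time polynomial in the size of $C$, $k$ and $1/\varepsilon$.*

*(iii) If $C$ is $L$-consistent, and in particular if it is consistent, then an* NP *oracle suffices in (ii), and the inequality in (i) is strict for all $\beta\ne\alpha$.*

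*Proof:* Let $T$ and $\Delta$ be the least powers of two such that
$$T\ge3\bigl(n+\log_2(3/\varepsilon)\bigr)+1,\qquad\Delta\ge4n/\varepsilon .$$
Then $L=3kT\Delta$ and the seed length are as stated.

Since $(3/4)^3<1/2$, the first bound in Lemma 3 is at most $\varepsilon/3$. The second is at most $(3\ln2/8)\varepsilon<\varepsilon/3$, and the third is at most $\varepsilon/4$. Thus $\alpha$ is settled with probability at least $1-\varepsilon$, and (i) follows from Lemma 2.

For (ii), we simulate the run, storing only its pivots. By (2), an outcome $\gamma$ belongs to $K_i$ if and only if
$$d(\pi_j,\gamma)\le r_j\quad\text{and}\quad d(\gamma,\pi_j)>\rho_j\qquad\text{for all }j<i. \tag{3}$$
All radii are at most $L$, so we can write them in unary. Then (3) is a conjunction of NP and coNP conditions, and the oracle can test whether $\alpha\in K_i$.

For an integer $\theta$, consider the question whether there is an outcome $\gamma$ that satisfies (3), $d(\gamma,\alpha)\le r_i$ and $h_i(\gamma)\ge\theta$. This question is in $\Sigma_2^p$. Binary search on $\theta$ finds $h_i(\pi_i)$, and hence $\pi_i$, with $O(n)$ queries. The whole run uses $O(nT)$ queries.

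For (iii), assume that $C$ is $L$-consistent, and let $d(\pi_j,\gamma)\le r_j$. If $\gamma\ne\pi_j$ and $d(\gamma,\pi_j)\le\rho_j$, then (1) gives a dominance cycle of length at most $L$, which is impossible. So the second condition in (3) can be replaced by $\gamma\ne\pi_j$. After this replacement all the queries are in NP. Finally, equality in (i) with $\beta\ne\alpha$ would also give a dominance cycle of length at most $L$. □

Part (i) applies in particular to *strict* dominance in inconsistent nets. If $\beta$ dominates $\alpha$ by at most $k$ flips and $\alpha$ does not dominate $\beta$, then $d(\beta,\alpha)=\infty$, and the inequality is strict.

The probability in Theorem 1 refers to one outcome $\alpha$ at a time. A short list of seeds gives a guarantee for all outcomes at once.

**Corollary 1** *Let $C$ be $L$-consistent, with $L$ as in Theorem 1. There is a list of $3(n+1)/\varepsilon$ seeds such that, whenever $1\le d(\alpha,\beta)\le k$, at least a $1-2\varepsilon$ fraction of the listed seeds satisfy $u_s(\alpha)<u_s(\beta)$.*

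*Proof:* Choose $m=3(n+1)/\varepsilon$ seeds independently. By the Chernoff bound, a given outcome is unsettled for more than $2\varepsilon m$ of them with probability at most $e^{-\varepsilon m/3}=e^{-(n+1)}$. Summing over the $2^n$ outcomes gives a probability less than $1/2$. The claim follows from Lemma 2. □

The method also yields exact rankings when every dominance relation has a short proof. The net may still have exponentially long improving sequences.

**Corollary 2** *Suppose that all finite distances in a consistent GCP-net $C$ are at most a given number $D\ge1$, and let $0<\delta<1$. There is a seeded utility function that, with probability at least $1-\delta$, respects all improving flips simultaneously. It can be evaluated with an* NP *oracle in time polynomial in the size of $C$, $D$ and $\log(1/\delta)$.*

*Proof:* Take $k=D$ and $\Delta=1$, and let $T$ be the least power of two that is at least $3(2n+\log_2(1/\delta))+1$. By Lemma 3(i) and a union bound, all outcomes satisfy (a) with probability at least $1-\delta$.

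Suppose that $\alpha$ satisfies (a). In every round of its run, $r_i-k\ge R_i\ge D$. Since $d(\pi_i,\alpha)$ is finite, (b) holds. For $i<t$ we have $d(\alpha,\pi_i)>\rho_i\ge D$. This distance is therefore infinite, and (c) holds.

So all outcomes are settled, and Lemma 2 applies. Evaluation proceeds as in Theorem 1(iii). □

## 5. Lower Bounds for Ranking

We next show that the restrictions in Theorem 1 are needed, even for consistent CP-nets. A single construction gives all our hardness results.

### 5.1 Joining Two GCP-Nets

Let $H_1$ and $H_2$ be consistent GCP-nets over $V$, let $\sigma$ be an outcome, and let $\varphi_1$ and $\varphi_2$ be formulas over $V$. We say that *side $i$ succeeds within $\ell$ flips* if some model of $\varphi_i$ is at distance at most $\ell$ from $\sigma$ in $H_i$. It *succeeds* if this holds for some finite $\ell$.

We define a GCP-net $G$ over $V\cup\{p,q\}$, where $p$ and $q$ are new variables. Its rules are:

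- the rules of $H_1$, with $\neg p\wedge\neg q$ added to each condition;
- the rules of $H_2$, with $p\wedge q$ added to each condition;
- the rule $(p\leftrightarrow\neg q):l>\neg l$, for each literal $l$ of $\sigma$;
- the four rules

$$\neg q\wedge\varphi_1:p>\neg p,\qquad p\wedge\sigma:q>\neg q,$$
$$q\wedge\varphi_2:\neg p>p,\qquad\neg p\wedge\sigma:\neg q>q .$$

Let $\alpha=\sigma\wedge\neg p\wedge\neg q$ and $\beta=\sigma\wedge p\wedge q$.

**Lemma 4** *The GCP-net $G$ is locally consistent and has the following properties.*

*(i) If side 1 succeeds within $\ell$ flips, then $d(\alpha,\beta)\le\ell+|V|+2$. If side 2 does, the same bound holds for $d(\beta,\alpha)$.*

*(ii) If at most one side succeeds, then $G$ is consistent.*

*Proof:* Call the pair of values of $p$ and $q$ the *phase*. The phase can change only in the cyclic order $00,10,11,01$. Flips within phase $00$ follow $H_1$, and flips within phase $11$ follow $H_2$. Flips within the other two phases move toward $\sigma$. Local consistency follows from this description and Proposition 1(i).

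For (i), start at $\alpha$ and follow $H_1$ to a model of $\varphi_1$. Then flip $p$, restore $\sigma$ with at most $|V|$ flips, and flip $q$. The argument for side 2 is symmetric.

For (ii), no dominance cycle stays within one phase, so every cycle passes through all four. It enters phase $00$ with the variables of $V$ equal to $\sigma$, and it leaves that phase at a model of $\varphi_1$. Hence side 1 succeeds. The same reasoning for phase $11$ shows that side 2 succeeds. □

### 5.2 Hardness Results

By a *ranking scheme* we mean an algorithm that computes an integer $u_s(\alpha)$ from a CP-net, an error bound $\varepsilon$, a random seed $s$ and an outcome $\alpha$. The running time and seed length must be polynomial in the size of the net and $1/\varepsilon$. If the net is consistent, each improving flip must be respected with probability at least $1-\varepsilon$. Theorem 1 with $k=1$ gives a ranking scheme that uses an NP oracle.

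**Theorem 2** *There is a ranking scheme that uses no oracle if and only if* NP = RP.

*Proof:* Suppose that NP = RP. Apply Theorem 1 with error $\varepsilon/2$, and answer its queries by a randomized algorithm whose random bits are added to the seed. Polynomially many repetitions ensure that, with probability at least $1-\varepsilon/2$, every query in the runs of all $2^n$ outcomes is answered correctly. This argument works for every $k$.

Conversely, suppose that there is a scheme without an oracle. Let $\varphi$ be a formula over $x_1,\ldots,x_m$ with exactly one model. Let $H_1=H_2$ consist of the rules $\top:x_j>\neg x_j$, and let $\sigma$ make all variables false. For each $i$, construct $G$ with
$$\varphi_1=\varphi\wedge x_i,\qquad\varphi_2=\varphi\wedge\neg x_i ,$$
and let $G'$ be the CP-net given by Proposition 1(iii).

Exactly one side succeeds, and it does so within $m$ flips. By Lemma 4, $G'$ is consistent. If $x_i$ is true in the model, $G'$ has an improving sequence of length at most $4m+4$ from $\alpha'$ to $\beta'$. If $x_i$ is false, it has one from $\beta'$ to $\alpha'$.

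Run the scheme with $\varepsilon=1/(2m(4m+4))$. With probability at least $1-1/(2m)$ it respects the whole sequence, and then comparing $u_s(\alpha')$ with $u_s(\beta')$ reveals $x_i$. Doing this for all $i$ recovers the model with probability at least $1/2$.

On an arbitrary formula, run the same procedure for its polynomial time bound, and accept only if it produces a model. This algorithm accepts uniquely satisfiable formulas with probability at least $1/2$ and never accepts unsatisfiable ones. By the theorem of Valiant and Vazirani (1986), the existence of such an algorithm implies NP = RP. □

**Theorem 3** *Deciding $\alpha\prec\beta$ is* PSPACE-*hard, given a consistent CP-net in which either $\alpha\prec\beta$ or $\beta\prec\alpha$.*

*Proof:* Let $A$ be a language in PSPACE and let $z$ be an input. Apply Proposition 1(ii) to $A$ and to its complement. We obtain consistent GCP-nets $H_1$ and $H_2$, on disjoint sets of variables, and outcomes $\alpha_i\ne\beta_i$ such that
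$$\alpha_1\prec\beta_1\iff z\in A,\qquad\alpha_2\prec\beta_2\iff z\notin A .$$

Regard both nets as nets over the union of the two sets of variables. Construct $G$ with $\sigma=\alpha_1\wedge\alpha_2$ and $\varphi_i=\beta_i$. Exactly one side succeeds. By Lemma 4 and Proposition 1(iii), $G'$ is a consistent CP-net in which $\alpha'\prec\beta'$ if $z\in A$, and $\beta'\prec\alpha'$ otherwise. □

Any utility function that respects all flips decides this problem with two evaluations. Thus exact ranking is PSPACE-hard. Theorem 3 also limits the dependence on the parameters of Theorem 1.

**Corollary 3** *Unless* PSPACE = PH, *the guarantee of Theorem 1 for consistent CP-nets cannot be achieved, with any oracle in* PH, *in time polynomial in the size of the net and either*

*(i) $\log(1/\varepsilon)$, for $k=1$; or*

*(ii) $\log k$, for $\varepsilon=1/3$.*

*Proof:* Improving sequences in a consistent net have fewer than $2^n$ flips. Take $\varepsilon=2^{-n}/3$ in case (i), and $k=2^n$ in case (ii). In both cases $\alpha\prec\beta$ implies $u_s(\alpha)<u_s(\beta)$ with probability at least $2/3$. By Theorem 3, PSPACE is then contained in BPP relative to an oracle in PH, and hence in PH. □

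## 6. Approximate Consistency

Theorem 1 gives a way to repair a net whose dominance cycles are all long.

**Corollary 4** *Let $C$ be an $L$-consistent CP-net, with $L$ as in Theorem 1 for $k=1$. Every seed $s$ determines a consistent CP-net $C_s$ on the same variables. Each improving flip of $C$ is an improving flip of $C_s$ with probability at least $1-\varepsilon$. The direction of any flip in $C_s$ can be computed with an* NP *oracle in time polynomial in the size of $C$ and $1/\varepsilon$.*

*Proof:* Order the outcomes by $u_s$, breaking ties lexicographically. Let $C_s$ permit exactly the flips that go up in this order. The claims follow from Theorem 1. □

Here $C_s$ is represented by $C$, $\varepsilon$ and $s$. We do not claim that its rules can be written with short formulas.

We now consider the corresponding decision problem.

**Definition 4** GAP-CONSISTENCY: *given a GCP-net $C$ and the number $1/\varepsilon$ in unary, such that either $C$ is consistent or $\nu(C)>\varepsilon$, decide whether $C$ is consistent.*

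We say that such a promise problem is in coNP if some language in coNP gives the correct answer on all inputs that satisfy the promise.

**Theorem 4** GAP-CONSISTENCY *is* coNP-*complete. It remains so when restricted to CP-nets.*

*Proof:* Let $L$ be as in Theorem 1 for $k=1$. A consistent net is $L$-consistent, and an $L$-consistent net has $\nu(C)\le\varepsilon$. Under the promise, consistency is therefore equivalent to $L$-consistency, which is in coNP.

For hardness, let $\varphi$ be a formula on $m$ variables. Take $H_1$, $H_2$ and $\sigma$ as in the proof of Theorem 2, and put $\varphi_1=\varphi_2=\varphi$. If $\varphi$ is unsatisfiable, then $G'$ is consistent. Otherwise $G'$ has a dominance cycle of length at most $8m+8$, and so $\nu(G')\ge1/(8m+8)$. We take $\varepsilon=1/(8m+9)$. □

The membership part of Theorem 4 can also be derived from the results of Seymour (1995) and Even et al. (1998). They imply that an $L$-consistent net has violation rate $O(n\log n)/L$.

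Finally, we show that the bound on $L$ in Theorem 1 cannot be replaced by $o(n/\varepsilon)$ when $k=1$. The argument adapts the standard use of expanders in lower bounds for graph decompositions.

**Proposition 2** *For infinitely many $n$ there is a GCP-net on $n$ variables that is $\Omega(n^2)$-consistent and has violation rate at least $1/(36(n+2))$.*

*Proof:* For infinitely many $m$, Lubotzky, Phillips, and Sarnak (1988) constructed connected $6$-regular graphs with $m$ vertices, girth $\Omega(\log m)$ and second eigenvalue at most $2\sqrt5$. The eigenvalue bound implies that at least $|S|/2$ edges leave any set $S$ of at most $m/2$ vertices.

Orient such a graph along an Euler tour. Given any assignment of utilities to its vertices, let $S$ consist of $\lfloor m/2\rfloor$ vertices of lowest utility. Equally many arcs enter and leave $S$, and utility does not increase along an arc that enters $S$. So utility fails to increase along at least $\lfloor m/2\rfloor/4\ge m/12$ of the $3m$ arcs.

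Let $b=\lceil\log_2m\rceil$, and encode the vertices by distinct strings of $2b$ bits with exactly $b$ ones. An outcome consists of two registers of $2b$ bits and a two-bit phase, so $n=4b+2$. Vertex $v$ is represented by the outcome $(v,0,00)$. For each arc $(v,w)$, we permit the following $n+2$ flips, changing the bits of a register from left to right:

1. write $w$ in the second register and enter phase $10$;
2. clear the first register and enter phase $11$;
3. write $w$ in the first register and enter phase $01$;
4. clear the second register and enter phase $00$.

No other flips are permitted. This defines a GCP-net, since a rule can fix the values of all the other variables.

Flips within a phase all set bits or all clear bits, so a dominance cycle passes through the four phases in order. It leaves phase $00$ with some arc $(v,w)$ in the registers, and it next leaves phase $00$ exactly $n+2$ flips later, with an arc whose tail is $w$. The cycle therefore follows a closed directed walk in the graph, and its length is $\Omega(n\log m)=\Omega(n^2)$.

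Under any distribution on utility functions, utility fails to increase along some arc with probability at least $1/36$. One of the $n+2$ flips for that arc is then violated with probability at least $1/(36(n+2))$. □

## 7. Concluding Remarks

Exact ranking in consistent CP-nets is PSPACE-hard. With an inverse-polynomial probability of error on each flip, ranking can be done with an NP oracle, and this oracle can be dispensed with only if NP = RP. These results do not make dominance or exact consistency any easier to decide. They show that neither problem has to be solved in order to obtain a transitive ranking that respects each stated comparison with high probability.

The proof of Theorem 1 uses only that states have $n$-bit descriptions and that single transitions can be checked in polynomial time. It therefore also applies to CP-nets with non-binary domains, to STRIPS action sets, and to the improvement graphs of games with polynomial-time computable payoffs.

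We leave three questions open.

1. For $k=1$ and inverse-polynomial $\varepsilon$, our construction needs $L=O(n^2/\varepsilon)$, whereas $O(n\log n/\varepsilon)$ suffices to make the violation rate at most $\varepsilon$. Can the smaller bound be attained with an NP oracle?
2. Is the $\Sigma_2^p$ oracle necessary for nets that have short dominance cycles?
3. When both $k$ and $\varepsilon$ are constants, can ranking be done in polynomial time without an oracle? Our lower bounds do not cover this case, and we do not know the answer even for nets with a bounded number of parents.
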